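# Sharp Robustness Bounds for Online Identification-based Policy Iteration with White Dither and Power-bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies how much adversarial process noise is tolerated by the interconnection of recursive least squares (RLS) and policy iteration (PI) for the linear quadratic regulator. We consider a controllable system, positive definite weights, a bounded white dither, and bounded causal noise measured by its root mean square value.

We first treat bounded data generated by a fixed stabilizing gain, or by any feedback whose deviation from that gain has a prescribed power. For these experiments we determine the exact noise margin. Below it, the unmodified algorithm is well posed with high probability from every stabilizable initial model, provided the initial RLS matrix is suitably shaped and large enough. Neither persistency of the data nor stabilizability of the later estimates is assumed. We identify the asymptotic noise gain exactly, and no procedure that is consistent on noise-free data has a smaller one. Above the margin, no finite gain exists.

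For on-policy operation we assume either a small-gain condition with a matching initialization, or small noise power and small initial error. With a large initial RLS matrix, we prove stability with high probability and bound the limit set sharply, up to a relative error quadratic in the noise level.

## 1 Introduction

Indirect data-driven control alternates between estimating a model and improving a controller designed for it. For the linear quadratic regulator (LQR), a natural instance combines recursive least squares with Hewer's policy iteration [3]. Song and Iannelli analyzed this interconnection for noise-free data in [2]. They treated adversarial noise in [1], where the algorithm is called ORLS+PI.

Their main result [1, Theorem 4] is an input-to-state stability (ISS) estimate. It assumes that the data are bounded and locally persistent, and that every estimate is stabilizable and compatible with the current PI iterate. A second result [1, Theorem 5] covers on-policy operation. It retains persistency and requires small noise and a small initial error.

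Persistency and stabilizability are properties of a trajectory that the noise helps to generate, and related analyses make similar assumptions. Rantzer [4] imposes conditions on data correlation matrices. Zhao, Chiuso and Dörfler [5] and Bhole et al. [6] prove stability and convergence up to a bias if the signal-to-noise ratio of the closed-loop data stays large. Whether the probing signal enforces this condition is left open in [6]. Bartos et al. [7] need no excitation, but they use a small known parameter set and do not establish convergence to the optimal gain. Sufficient quantitative conditions for excitation are given in [8].

The bias can be removed when the noise is stochastic [9] or acts with a delay [10], and it can be reduced by large inputs [11]. Here the dither is fixed and the noise reacts immediately. We ask at which noise level the algorithm fails, and what its true gain is below that level.

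Both answers involve one set of models. The noise can make the system behave exactly like another, noise-free system, at a cost in power given by a Lyapunov equation. We show that, in the limit, no noise drives RLS outside the set of models that it could imitate in this way.

The contributions are listed below. They concern controllable systems, positive definite weights, white dither and causal noise.

- For bounded data and a suitable initialization, we prove a finite-time inclusion for the RLS estimate that holds with high probability at every noise level (Theorem 1).
- For experiments with bounded data and a prescribed feedback budget, including off-policy ones, we find the exact noise margin and asymptotic gain of ORLS+PI (Theorems 2 and 3). With a large, suitably shaped initial RLS matrix, this removes the persistency and stabilizability assumptions of [1, Theorem 4].
- For on-policy operation under a small-gain or smallness condition, we remove the persistency assumption of [1, Theorem 5] and obtain the optimal first-order gain (Theorem 4 and Corollary 2).

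Several ingredients are known. Least squares tends to produce stable models [12, 13], and regularization can enforce this [14]. Its worst-case optimality for fixed regressors and energy-bounded errors is classical [15]. Sample covariances are used to parameterize LQR policies in [16], and attacks that steer a learner to a chosen policy appear in [17]. The new step is to bound the data matrix from below by the covariance predicted by the *estimated* model. This accounts exactly for the influence of the noise on the regressors.

Section 2 describes the setting. Section 3 analyzes RLS, and Section 4 analyzes its interconnection with PI. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

**Notations.** The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $\dagger$ is the pseudoinverse. For a sequence $y$, let
$$\|y\|_t^2:=\sum_{s=1}^t|y_s|^2,\qquad \|y\|_\infty:=\sup_t|y_t|,\qquad \operatorname{rms}(y):=\limsup_{t\to\infty}\frac{\|y\|_t}{\sqrt t}.$$
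We write $[X;Y]$ for vertical stacking. The superscripts $xx$ and $ux$ select blocks of a matrix partitioned according to state and input. The constants $c,C>0$ may change from line to line.

## 2 Problem Setting and Preliminaries

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta d_t+w_t,\qquad t\ge1,\tag{1}$$
where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $\theta:=[A\ B]$ and $d_t:=[x_t;u_t]$. The initial state $x_1$ is deterministic. Throughout, the unknown pair $(A,B)$ is controllable and the LQR weights satisfy $Q\succ0$, $R\succ0$.

Fix a reference gain $K_c$ such that $A_c:=A+BK_c$ is Schur, and write the input as
$$u_t=K_cx_t+v_t+e_t.\tag{2}$$
Here $e_t$ is the dither and $v_t$ is the deviation of the applied feedback from the reference. Off-policy operation with gain $K_c$ corresponds to $v=0$. For other feedback laws, $K_c$ is used only in the analysis.

**Assumption 1 (White dither and causality).** There is a filtration $\{\mathcal F_t\}$ such that $v_t$ is $\mathcal F_{t-1}$-measurable and $e_t,w_t$ are $\mathcal F_t$-measurable. The $e_t$ are identically distributed, and $e_t$ is independent of $\mathcal F_{t-1}$. They have zero mean and covariance $\Sigma_e\succ0$, and $|e_t|\le\bar e$.

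Thus the noise may depend on the entire past and on the current input. We set $D_e:=\operatorname{diag}(0_{n_x\times n_x},\Sigma_e)$.

**Assumption 2 (Bounded data).** There is a constant $\bar d$ with $\|d\|_\infty\le\bar d$ almost surely.

This is [1, Assumption 2]. It holds automatically in off-policy operation with bounded noise. In Theorem 4 we do not assume it.

The sizes of $w$ and $v$ are described by the budgets
$$\|w\|_t^2\le W^2t+E,\qquad \|v\|_t^2\le V^2t+E,\qquad t\ge1.\tag{3}$$
The point-wise bounded noise of [1] satisfies the first inequality with $W=\|w\|_\infty$ and $E=0$. Its energy-bounded noise satisfies it with $W=0$.

### 2.1 Policy Iteration

A *model* is a matrix $\vartheta=[\tilde A\ \tilde B]$ of the same size as $\theta$. A *loop* is a pair $(\vartheta,K)$ for which $\Phi:=\tilde A+\tilde BK$ is Schur. Policy evaluation computes the solution $P(\vartheta,K)$ of
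$$P=Q+K^\top RK+\Phi^\top P\Phi.$$
Policy improvement is the map
$$\mathcal K(\vartheta,P):=-(R+\tilde B^\top P\tilde B)^{-1}\tilde B^\top P\tilde A.$$

For a stabilizable model, let $P^*(\vartheta)$ be the stabilizing Riccati solution and let $K^*(\vartheta):=\mathcal K(\vartheta,P^*(\vartheta))$. By the implicit function theorem, both maps are smooth on the open set of stabilizable models. They are therefore Lipschitz on its compact subsets. We omit the argument when $\vartheta=\theta$.

For every loop, completing the square gives
$$P(\vartheta,K)-P^*(\vartheta)=\sum_{j\ge0}(\Phi^j)^\top F^\top\big(R+\tilde B^\top P^*(\vartheta)\tilde B\big)F\Phi^j,\qquad F:=K-K^*(\vartheta).\tag{4}$$

### 2.2 Recursive Least Squares

Given $\hat\theta_0$ and $H_0\succ0$, RLS computes
$$H_t=H_{t-1}+d_td_t^\top,\qquad \hat\theta_t=\hat\theta_{t-1}+(x_{t+1}-\hat\theta_{t-1}d_t)d_t^\top H_t^{-1}.\tag{5}$$
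Put $\Delta_t:=\hat\theta_t-\theta$ and
$$\mathsf D_t:=[H_0^{1/2}\ d_1\cdots d_t],\qquad \mathsf Y_t:=[\hat\theta_0H_0^{1/2}\ x_2\cdots x_{t+1}].$$
Then $H_t=\mathsf D_t\mathsf D_t^\top$. The rows of $\hat\theta_t\mathsf D_t$ are the orthogonal projections of the rows of $\mathsf Y_t$ onto the row space of $\mathsf D_t$. Consequently,
$$\hat\theta_tH_t\hat\theta_t^\top\preceq\mathsf Y_t\mathsf Y_t^\top,\tag{6}$$
$$\operatorname{tr}(\Delta_tH_t\Delta_t^\top)+|\mathsf Y_t-\hat\theta_t\mathsf D_t|^2=\operatorname{tr}(\Delta_0H_0\Delta_0^\top)+\|w\|_t^2.\tag{7}$$
The analysis also uses the *empirical gain* $L_t:=H_t^{ux}(H_t^{xx})^{-1}$.

## 3 Recursive Least Squares with Power-bounded Adversarial Noise

Suppose that a loop $(\vartheta,K)$ is driven by the dither alone. Its stationary state and data covariances are
$$G(\vartheta,K):=\sum_{j\ge0}\Phi^j\tilde B\Sigma_e\tilde B^\top(\Phi^j)^\top,\qquad \Sigma(\vartheta,K):=[I;K]\,G(\vartheta,K)\,[I;K]^\top+D_e.$$
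Both depend smoothly on the loop. Each is positive definite if and only if $\vartheta$ is controllable.

System (1)–(2) reproduces this loop exactly when
$$w_t=(\vartheta-\theta)d_t,\qquad v_t=(K-K_c)x_t.\tag{8}$$
With $G=G(\vartheta,K)$, the powers of these two signals are
$$\begin{aligned}J_w(\vartheta,K)&:=|(\vartheta-\theta)\Sigma(\vartheta,K)^{1/2}|^2=|(\Phi-A-BK)G^{1/2}|^2+|(\tilde B-B)\Sigma_e^{1/2}|^2,\\ J_v(\vartheta,K)&:=|(K-K_c)G^{1/2}|^2.\end{aligned}\tag{9}$$

**Definition 1 (Imitable models and noise margin).** Let $\mathcal P(W,V)$ be the set of loops with $J_w\le W^2$ and $J_v\le V^2$. Let $\mathcal M(W,V)$ be the set of models that occur in these loops. The budget $(W,V)$ is *subcritical* if every model in $\mathcal M(W,V)$ is controllable. The *noise margin* is
$$W^*(V):=\inf\{W\ge0:(W,V)\text{ is not subcritical}\}.$$
The *gains* $\gamma_\theta(W,V)$, $\gamma_P(W,V)$ and $\gamma_K(W,V)$ are the suprema over $\mathcal M(W,V)$ of $|\vartheta-\theta|$, $|P^*(\vartheta)-P^*|$ and $|K^*(\vartheta)-K^*|$, respectively.

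**Lemma 1 (Subcritical budgets).** Let $(W,V)$ be subcritical, and let $\gamma$ be any of the three gains.

1. Every sequence of loops with $\limsup J_w\le W^2$ and $\limsup J_v\le V^2$ has a subsequence converging to a loop in $\mathcal P(W,V)$. In particular, $\mathcal P(W,V)$ is compact, and $\Sigma(\vartheta,K)\succeq cI$ on it.
2. The budget $(W+\varepsilon,V+\varepsilon)$ is subcritical for small $\varepsilon>0$, and $\gamma(W+\varepsilon,V+\varepsilon)\to\gamma(W,V)$ as $\varepsilon\downarrow0$.
3. There is $C$ such that $\gamma(W',V')\le CW'$ for all $W'\le W$ and $V'\le V$.

The proof is in Appendix A.1. By item 2, $(W,V)$ is subcritical exactly when $W<W^*(V)$. The next result, proved in Appendix A.2, evaluates the margin.

**Proposition 1 (Value of the margin).** For every $V\ge0$, we have $W^*(V)>0$ and
$$\lambda_{\min}(B\Sigma_eB^\top)\le W^*(V)^2\le W^*(0)^2=\min_{|\xi|=1}\operatorname{tr}(\Pi_\xi B\Sigma_eB^\top).\tag{10}$$
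Here $\Pi_\xi$ is the limit of the Riccati recursion
$$\Pi_0=0,\qquad \Pi_{j+1}=I-U(I+U^\top A_c^\top\Pi_jA_cU)^{-1}U^\top,\tag{11}$$
and the columns of $U$ form an orthonormal basis of $\xi^\perp$. For $n_x=1$, this means $\Pi_\xi=1$.

We now specify the initialization of RLS.

**Definition 2 (Admissible initialization).** The pair $(\hat\theta_0,\bar H)$ is *admissible* if
$$\bar H\succ D_e,\qquad N:=\bar H^{xx}-\hat\theta_0\bar H\hat\theta_0^\top\succ0.$$
In this case we take $H_0=a\bar H$ with $a>0$, and define
$$\bar W:=|\Delta_0\bar H^{1/2}|,\qquad \bar V:=|(L_0-K_c)(\bar H^{xx})^{1/2}|.$$

**Remark 1 (Choice of $\bar H$).** Admissibility requires no knowledge of $\theta$. If $\|\hat\theta_0\|<1$, a multiple of the identity is admissible. For any stabilizable $\hat\theta_0=[\hat A_0\ \hat B_0]$, choose $K$ such that $\Phi=\hat A_0+\hat B_0K$ is Schur, and choose $\varepsilon>0$. Set
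$$X=\Phi X\Phi^\top+(1+\varepsilon)\hat B_0\Sigma_e\hat B_0^\top+\varepsilon I,\qquad \bar H=[I;K]X[I;K]^\top+(1+\varepsilon)D_e.$$
This choice is admissible with $N=\varepsilon I$. As $\varepsilon\downarrow0$, the numbers $\bar W^2$ and $\bar V^2$ tend to $J_w(\hat\theta_0,K)$ and $J_v(\hat\theta_0,K)$.

The randomness of the dither enters through the following lemma, proved in Appendix A.3.

**Lemma 2 (Concentration).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There is a constant $c_e$, depending only on $n_x,n_u,\bar e,\Sigma_e$, with the following property. Put
$$\ell_t:=\log\frac{t+2}{\delta},\qquad \psi_t:=c_e\big(\sqrt{t\ell_t}+\ell_t\big).$$
On an event $\Omega_\delta$ of probability at least $1-\delta$, for all $t\ge0$,
$$\bar d^2I+\sum_{s=1}^td_sd_s^\top\succeq(t-\psi_t)D_e,\qquad \Big|\Big(\sum_{s=1}^te_sx_s^\top\Big)\Big(\bar d^2I+\sum_{s=1}^tx_sx_s^\top\Big)^{-1/2}\Big|^2\le c_e\ell_t.\tag{12}$$

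**Theorem 1 (RLS estimates are imitable).** Let Assumptions 1 and 2 hold, and let $(\hat\theta_0,\bar H)$ be admissible. Suppose that $aN\succeq2\bar d^2I$ and $a(\bar H-D_e)\succeq\bar d^2I$. Then, for all $t\ge0$,
$$H_t^{xx}-\hat\theta_tH_t\hat\theta_t^\top\succeq\tfrac a2N,\tag{13}$$
and $L_t$ stabilizes $\hat\theta_t$. On $\Omega_\delta$, whenever $\tau_t:=a+t-\psi_t>0$,
$$H_t\succeq\tau_t\,\Sigma(\hat\theta_t,L_t),\qquad(\hat\theta_t,L_t)\in\mathcal P(W_t,V_t),\tag{14}$$
where
$$W_t:=\sqrt{\frac{a\bar W^2+\|w\|_t^2}{\tau_t}},\qquad V_t:=\frac{\sqrt{a\bar V^2+\|v\|_t^2}+\sqrt{c_e\ell_t}}{\sqrt{\tau_t}}.$$

The proof is in Appendix A.4. The theorem places no restriction on the noise power. Below the margin it implies excitation, as shown in Appendix A.5.

**Corollary 1 (Excitation below the margin).** Let Assumptions 1 and 2 hold, and let $W<W^*(V)$. For every outcome in $\Omega_\delta$ that satisfies (3),
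$$\sum_{s=1}^td_sd_s^\top\succeq(c_0t-C_0)I,\qquad t\ge0.\tag{15}$$
The constant $c_0>0$ depends only on $\theta,\Sigma_e,K_c,W,V$. The constant $C_0$ depends also on $\bar d,\bar e,E,\delta$.

Moreover, for *any* $\hat\theta_0$ and $H_0\succ0$, the sequence $(\hat\theta_t,L_t,H_t/t)$ is bounded. Each of its limit points $(\vartheta,K,\Sigma)$ satisfies
$$(\vartheta,K)\in\mathcal P(\operatorname{rms}(w),\operatorname{rms}(v)),\qquad \Sigma\succeq\Sigma(\vartheta,K).$$

## 4 Online Identification-based Policy Iteration

### 4.1 Algorithm Definition

We analyze the algorithm of [1] without modification.

**Algorithm 1 (ORLS+PI).** Choose a stabilizable $\hat\theta_0$ and $H_0\succ0$, and set $\hat K_1=K^*(\hat\theta_0)$. For $t=1,2,\dots$:

1. Evaluate the policy: $\hat P_t=P(\hat\theta_{t-1},\hat K_t)$.
2. Apply the input (2) and measure $x_{t+1}$.
3. Update $H_t$ and $\hat\theta_t$ by (5).
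4. Improve the policy: $\hat K_{t+1}=\mathcal K(\hat\theta_t,\hat P_t)$.

A run is *well posed* if $\hat K_t$ stabilizes $\hat\theta_{t-1}$ for every $t$. This is the property that [1, Assumption 3] is meant to secure. If a run fails, we freeze its gain so that all signals remain defined.

PI follows slowly varying estimates closely. The proof of the next lemma is in Appendix A.6.

**Lemma 3 (Tracking).** Let $\mathcal T$ be a compact set of stabilizable models, and let $C_1>0$. There are $a_1$ and $C$ such that the following holds for all $a\ge a_1$. If $\hat\theta_t\in\mathcal T$ for $t\ge0$ and $|\hat\theta_t-\hat\theta_{t-1}|\le C_1/(a+t)$ for $t\ge1$, then the run is well posed and
$$|\hat P_t-P^*(\hat\theta_t)|+|\hat K_{t+1}-K^*(\hat\theta_t)|\le\frac C{a+t},\qquad t\ge1.\tag{16}$$

### 4.2 Convergence Analysis of the ORLS+PI Algorithm

The next two theorems form the main result.

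**Theorem 2 (Robustness below the margin).** Let Assumptions 1 and 2 hold, let $W<W^*(V)$, and let $(\hat\theta_0,\bar H)$ be admissible. Fix $E\ge0$ and $\delta\in(0,1)$. There are constants $a_0,c,C$ such that the following holds for every $a\ge a_0$ and every outcome in $\Omega_\delta$ that satisfies (3). The constants depend on $w$ and $v$ only through $W,V,E,\bar d$.

1. Algorithm 1 with $H_0=a\bar H$ is well posed. Moreover, $H_t\succeq c(a+t)I$, $|\hat\theta_t|+|\hat P_t|\le C$, and (16) holds.
2. For all $t\ge1$,
$$|\hat\theta_t-\theta|\le\gamma_\theta(W_t,V_t),\qquad |\hat P_t-P^*|\le\gamma_P(W_t,V_t)+\frac C{a+t}.\tag{17}$$
3. With the gains evaluated at $(\operatorname{rms}(w),\operatorname{rms}(v))$,
$$\limsup_{t\to\infty}|\hat\theta_t-\theta|\le\gamma_\theta,\qquad \limsup_{t\to\infty}|\hat P_t-P^*|\le\gamma_P,\qquad \limsup_{t\to\infty}|\hat K_t-K^*|\le\gamma_K.\tag{18}$$

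The proof is in Appendix A.7. By Lemma 1, the three errors converge to zero if $\operatorname{rms}(w)=0$. For square-summable noise they are $O(t^{-1/2})$.

**Theorem 3 (Exactness of the gain and the margin).** Let the dither satisfy Assumption 1. For a loop $(\vartheta,K)\in\mathcal P(W,V)$, define $w$ and $v$ by (8). Then Assumptions 1 and 2 hold, and almost surely $\operatorname{rms}(w)\le W$ and $\operatorname{rms}(v)\le V$. Furthermore:

1. If $\vartheta$ is controllable, then $\hat\theta_t\to\vartheta$ almost surely for every initialization. Given an admissible initialization and $\delta\in(0,1)$, for all large $a$ we also have $\hat P_t\to P^*(\vartheta)$ and $\hat K_t\to K^*(\vartheta)$ with probability at least $1-\delta$. Hence, below the margin, each of the three gains is attained.
2. If $W\ge W^*(V)$, the loop can be chosen so that $\lambda_{\min}(H_t)/t\to0$ almost surely.
3. If $W>W^*(V)$, then for every $b>0$ the loop can be chosen with $\vartheta$ controllable and $|P^*(\vartheta)|\ge b$. For every initialization, almost surely either the run is not well posed or $\liminf_t|\hat P_t|\ge b$.

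The proof is in Appendix A.8. For every $\varepsilon>0$, the signals (8) satisfy (3) with $(W+\varepsilon,V+\varepsilon)$ and an almost surely finite $E$. Below the margin, they are therefore among the signals covered by Theorem 2.

**Remark 2 (Optimality among consistent procedures).** The data produced by (8) coincide with noise-free data from the loop $(\vartheta,K)$. Consider any procedure that recovers $P^*(\vartheta)$ from such data whenever $\vartheta$ is controllable. Under (8), it too converges to $P^*(\vartheta)$. On the same class of experiments, its asymptotic gain is thus at least $\gamma_P(W,V)$ below the margin, and infinite above it.

We turn to on-policy operation, where $u_t=\hat K_tx_t+e_t$. Take $K_c=K^*$, so that $v_t=(\hat K_t-K^*)x_t$. Define
$$h_0:=\sqrt{\operatorname{tr}G(\theta,K^*)},\qquad h_w:=\max_{|z|=1}\|(zI-A_c)^{-1}\|,\qquad h_v:=\max_{|z|=1}\|(zI-A_c)^{-1}B\|.$$
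The noise power needed to imitate a model under its own optimal gain is
$$J_{\rm on}(\vartheta):=J_w(\vartheta,K^*(\vartheta)).$$

**Theorem 4 (On-policy analysis).** Let Assumption 1 hold. Suppose that, almost surely, $\|w\|_\infty\le L_\infty$ and $\|w\|_t^2\le W^2t+E$ for all $t$. The constants $L_\infty$ and $E$ and the initial state are arbitrary. Assume one of the following two conditions.

- **(i)** There is $V$ such that $W<W^*(V)$ and
$$\gamma_K(W,V)\,(h_0+h_wW+h_vV)<V.\tag{19}$$
In addition, $H_0=a\bar H$ for an admissible initialization with $\bar W\le W$ and $\bar V\le V$.
- **(ii)** $H_0=aI$, $|\hat\theta_0-\theta|\le r$ and $W\le r$. Here $r>0$ is a constant, constructed in the proof, that depends only on $\theta,Q,R,\Sigma_e$.

For every $\delta\in(0,1)$ and all sufficiently large $a$, the following holds with probability at least $1-\delta$. The run is well posed and satisfies (16). The matrices $A+B\hat K_t$ have a common quadratic Lyapunov function, and
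$$|x_t|\le C_*\big(\lambda^t|x_1|+\bar e+\|w\|_\infty\big).\tag{20}$$
The sequence $\hat\theta_t$ is bounded. With $\omega:=\operatorname{rms}(w)$, each of its limit points $\vartheta$ is controllable and satisfies
$$|\vartheta-\theta|\le C_*\omega,\qquad J_{\rm on}(\vartheta)\le\omega^2+C_*\omega^4.\tag{21}$$
The constants $C_*$ and $\lambda\in(0,1)$ depend only on $\theta,Q,R,\Sigma_e$ and, in case (i), on $W,V$.

Conversely, let $\vartheta$ be controllable. Suppose that an adaptive law $u_t=K_tx_t+e_t$ achieves $K_t\to K^*(\vartheta)$ almost surely on the noise-free system $\vartheta$. Then it has the same limit on system (1) under the noise $w_t=(\vartheta-\theta)d_t$. Almost surely, this noise is bounded and $\operatorname{rms}(w)^2=J_{\rm on}(\vartheta)$.

Only the term $C_*\omega^4$ separates (21) from the converse. Theorem 4 and the following corollary are proved in Appendix A.9.

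**Corollary 2 (Optimal first-order gain).** Let $\Sigma^*:=\Sigma(\theta,K^*)$. For a model perturbation $\Delta$, put $\Delta_K:=\Delta[I;K^*]$ and let $P'[\Delta]$ solve
$$P'=A_c^\top P'A_c+A_c^\top P^*\Delta_K+\Delta_K^\top P^*A_c.$$
Define $g_P:=\max\{|P'[\Delta]|:\operatorname{tr}(\Delta\Sigma^*\Delta^\top)\le1\}$. In case (ii), on the event of Theorem 4,
$$\limsup_{t\to\infty}|\hat\theta_t-\theta|\le\frac{\omega}{\sqrt{\lambda_{\min}(\Sigma^*)}}+C\omega^2,\qquad \limsup_{t\to\infty}|\hat P_t-P^*|\le g_P\,\omega+C\omega^2.$$
The constant $C$ depends only on $\theta,Q,R,\Sigma_e$. Neither first-order coefficient can be reduced.

**Remark 3 (Comparison with [1]).** Theorem 2 dispenses with Assumptions 1 and 3 of [1, Theorem 4], namely local persistency and the conditions on the estimates. Its asymptotic gain is exact and does not involve $\bar d$. Theorem 4 dispenses with persistency in [1, Theorem 5], and its thresholds do not depend on the initial state or on the peak value of the noise.

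In exchange, we require a white dither, causal noise, $Q\succ0$ and a large $H_0$, and the conclusions hold with high probability. The threshold $a_0$ is not explicit. Exactness refers to the root mean square size of the noise. For a point-wise noise bound the upper estimates remain valid, but they need not be attained. Controllability cannot be dropped, because otherwise the loop $(\theta,K_c)$ itself gives $W^*(V)=0$.

## 5 Examples

### 5.1 A fully actuated benchmark

The first example of [1] has $n_x=3$, $B=I$, $Q=10^{-3}I$ and $R=I$. The matrix $A$ is tridiagonal, with diagonal entries $1.01$ and off-diagonal entries $0.01$. The dither entries are independent and uniform on $[-10,10]$, so $\Sigma_e=\sigma^2I$ with $\sigma^2=100/3$.

In off-policy operation we have $[-K_c\ I]d_t=e_t$. Almost surely, this dither is arbitrarily small on some of the windows of any given length. Local persistency therefore fails, while Theorem 2 applies.

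Since $n_x$ is odd, $A_c$ has a real unit left eigenvector $\xi$, and (11) gives $\Pi_\xi=\xi\xi^\top$. The two ends of (10) then coincide:
$$W^*(V)=\sigma=10/\sqrt3\approx5.77$$
for every stabilizing $K_c$ and every $V$.

For $K_c=K^*$, diagonalizing $A$ splits $\Sigma^*$ into three $2\times2$ blocks and gives $\lambda_{\min}(\Sigma^*)\approx0.996\,\sigma^2$. Hence $\gamma_\theta(W,0)/W$ tends to approximately $0.174$ as $W\downarrow0$. By Corollary 1, this asymptotic gain holds for every RLS initialization.

The corresponding coefficient in [1, Theorem 3] is
$$\frac{\bar d\,(n_x+n_u)(M_d+N_d)}{\min(a,\alpha_d)},$$
where $M_d,N_d,\alpha_d$ are the persistency parameters. With $a=0.1$ as in [1] and $\bar d\ge10$, it is at least $4200$, because $N_d\ge6$ and $M_d\ge1$.

### 5.2 An underactuated system

Let
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K_c=0,\qquad \Sigma_e=\sigma^2.$$
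Write $U=[\cos\varphi;\sin\varphi]$ and $s=\sin^2\varphi$. Recursion (11) gives $\Pi_\xi=I-UU^\top/g$, where $g$ is the larger root of
$$g^2-(1+s)g+s(1-s)=0.$$
At $g=2s$ the left-hand side equals $s^2-s\le0$. The larger root therefore satisfies $g\ge2s$, with equality at $s=1$. Since $B^\top\Pi_\xi B=1-s/g$, we obtain $W^*(0)=\sigma/\sqrt2$. Noise with half the power of the dither can destroy excitation, and no weaker noise can.

## 6 Conclusion

For white dither and causal power-bounded noise, the limit points of RLS below the noise margin are exactly the models that the noise can imitate. This determines the margin and the asymptotic gain of ORLS+PI for experiments with bounded data and a prescribed feedback budget, given a large admissible initialization. For on-policy operation, we obtained a sufficient stability condition and a bound on the limit set that is sharp up to a quadratic relative error. The exact on-policy margin, and the exact gain under a point-wise noise constraint, remain open.

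## A Technical Proofs

### A.1 Proof of Lemma 1

Let $(\vartheta_i,K_i)$ be a sequence as in item 1, and put $G_i=G(\vartheta_i,K_i)$. Take uncorrelated centered random vectors $x$ and $e$ with covariances $G_i$ and $\Sigma_e$. Define
$$v=(K_i-K_c)x,\quad d=[x;K_cx+v+e],\quad w=(\vartheta_i-\theta)d,\quad x^+=A_cx+B(v+e)+w.$$
Then $\mathbb E|v|^2=J_v$ and $\mathbb E|w|^2=J_w$. Also, $x^+=\vartheta_id$ has covariance $G_i$.

Choose a quadratic norm in which $A_c$ is a strict contraction. In this norm, $x$ and $x^+$ have the same mean square. The triangle inequality therefore shows that $G_i$ is bounded. Pass to a subsequence along which the joint covariance of $(x,v,e,w)$ converges.

Now let $(x,v,e,w)$ have the limiting covariance, and define $d$ and $x^+$ by the same linear formulas. Then $e$ is uncorrelated with $(x,v)$, $\mathbb E|w|^2\le W^2$ and $\mathbb E|v|^2\le V^2$. The vectors $x$ and $x^+$ have the same covariance $X$. Set
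$$\Sigma=\mathbb E[dd^\top],\qquad \vartheta=[\tilde A\ \tilde B]=\mathbb E[x^+d^\top]\Sigma^\dagger,\qquad K=K_c+\mathbb E[vx^\top]X^\dagger.$$
The vectors $\vartheta d$ and $(\vartheta-\theta)d$ are the linear regressions of $x^+$ and $w$ on $d$. Likewise, $(K-K_c)x$ is the regression of $v$ on $x$. Hence
$$\vartheta\Sigma\vartheta^\top\preceq X,\qquad |(\vartheta-\theta)\Sigma^{1/2}|\le W,\qquad |(K-K_c)X^{1/2}|\le V.\tag{22}$$

The three terms in
$$d=[I;K]x+[0;v-(K-K_c)x]+[0;e]$$
are uncorrelated, so $\Sigma\succeq[I;K]X[I;K]^\top+D_e$. With $\Phi=\tilde A+\tilde BK$, it follows that
$$X\succeq\Phi X\Phi^\top+\tilde B\Sigma_e\tilde B^\top.$$
Thus the series $G=\sum_j\Phi^j\tilde B\Sigma_e\tilde B^\top(\Phi^j)^\top$ converges, and $G\preceq X$.

The range of $G$ is the reachable subspace of $(\Phi,\tilde B)$. It is $\Phi$-invariant, and $\Phi^j\to0$ on it. Let $T$ be the orthogonal projector onto this subspace, and put
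$$\vartheta'=[\tilde A-\Phi(I-T)\ \ \tilde B].$$
The closed-loop matrix of $(\vartheta',K)$ is $\Phi T$, which is Schur. Moreover,
$$G(\vartheta',K)=G,\qquad \Sigma(\vartheta',K)\preceq\Sigma,\qquad (\vartheta'-\vartheta)\Sigma(\vartheta',K)=0.$$
By (22), $(\vartheta',K)\in\mathcal P(W,V)$.

Subcriticality now gives $G\succ0$. Hence $T=I$, $\vartheta'=\vartheta$, $X\succ0$ and $\Sigma\succ0$. Regression coefficients are continuous at nonsingular covariances, so $(\vartheta_i,K_i)\to(\vartheta,K)$. The uniform bound on $\Sigma(\cdot,\cdot)$ follows from compactness. This proves item 1.

Suppose that every $\mathcal P(W+1/i,V+1/i)$ contained a loop with an uncontrollable model. By item 1, a subsequence of these models would converge to a controllable one. This is impossible, because controllability is an open condition. Applying item 1 to maximizers of the gains gives the rest of item 2.

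For item 3, use $c|\vartheta-\theta|^2\le J_w$ on $\mathcal P(W,V)$. The maps $P^*$ and $K^*$ are Lipschitz on the compact set $\mathcal M(W,V)$, which contains $\theta$. ∎

### A.2 Proof of Proposition 1

If $J_w=0$, then (9) gives $\tilde B=B$, and $\Phi=A+BK$ on the range of $G$. Thus $\Phi^j\tilde B=(A+BK)^jB$ for all $j$, so $\vartheta$ is controllable. Hence $(0,V)$ is subcritical, and Lemma 1 gives $W^*(V)>0$.

If $\vartheta$ is uncontrollable, there is a unit vector $\xi$ with $G\xi=0$. Then $\xi^\top\tilde B=0$, and (9) gives $J_w\ge\xi^\top B\Sigma_eB^\top\xi$. This proves the first inequality in (10). The second follows from $\mathcal P(W,0)\subseteq\mathcal P(W,V)$.

For the equality, fix $\xi$ and $p_1$. Consider minimizing $\sum_{j=1}^k|y_j-p_j|^2$ over $y_j\in\xi^\perp$, subject to $p_{j+1}=A_cy_j$. By dynamic programming, the minimum is $p_1^\top\Pi_kp_1$, with $\Pi_k$ given by (11). These matrices increase and are bounded by $I$, so they converge to a fixed point $\Pi_\xi$.

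Take a loop with $J_v=0$ and $G\xi=0$. For each column $f$ of $\Sigma_e^{1/2}$, the sequence $y_j=\Phi^{j-1}\tilde Bf$ is feasible with $p_1=Bf$. It also satisfies $Ky_j=K_cy_j$. By (9), the infinite-horizon costs of these sequences sum to $J_w$. Therefore
$$J_w\ge\operatorname{tr}(\Pi_\xi B\Sigma_eB^\top).$$

Conversely, use the minimizing feedback $y_j=(I-\Pi_\xi)p_j$. The fixed-point equation gives
$$p_j^\top\Pi_\xi p_j=|\Pi_\xi p_j|^2+p_{j+1}^\top\Pi_\xi p_{j+1}.$$
Thus the total cost is at most $p_1^\top\Pi_\xi p_1$, and $\Pi_\xi p_j\to0$. Since $p_{j+1}=A_cp_j-A_c\Pi_\xi p_j$ and $A_c$ is Schur, we have $p_j\to0$ for every $p_1$. Hence $A_c(I-\Pi_\xi)$ and $(I-\Pi_\xi)A_c$ are Schur.

It follows that $((I-\Pi_\xi)\theta,K_c)$ is a loop with $J_v=0$ and $J_w\le\operatorname{tr}(\Pi_\xi B\Sigma_eB^\top)$. Its model is uncontrollable, because $\xi^\top(I-\Pi_\xi)=0$. This proves the equality with an infimum over $\xi$. The infimum is attained because $(W^*(0),0)$ is not subcritical. ∎

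### A.3 Proof of Lemma 2

We use [18, Theorem 1], which reads as follows. Let $b_s$ be predictable vectors, and let $\zeta_s$ be adapted, conditionally $\bar e$-sub-Gaussian scalars. Put $Z_t=Z_0+\sum_{s\le t}b_sb_s^\top$ with a deterministic $Z_0\succ0$. With probability at least $1-\delta'$, for all $t$,
$$\Big|Z_t^{-1/2}\sum_{s\le t}b_s\zeta_s\Big|^2\le2\bar e^2\log\Big(\frac1{\delta'}\sqrt{\frac{\det Z_t}{\det Z_0}}\Big).$$

Take $Z_0=\bar d^2I$ and $b_s=d_s-[0;e_s]=\mathbb E[d_s\mid\mathcal F_{s-1}]$. Then $|b_s|\le\bar d$, so $Z_t\preceq(1+t)Z_0$. Apply the inequality to each component of $e_s$ with $\delta'=\delta/(2n_u)$. With $M_t=\sum_{s\le t}b_se_s^\top$, this gives
$$|Z_t^{-1/2}M_t|^2\le C\ell_t\quad\text{for all }t$$
with probability at least $1-\delta/2$.

For any vector $m$, we have $m^\top Z_t^{-1}m=\max_z(2z^\top m-z^\top Z_tz)$. Restricting $z$ to its state block yields the second inequality in (12).

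Next apply Hoeffding's inequality to each entry of $\sum_{s\le t}e_se_s^\top$, with failure probability $\delta/(2n_u^2t(t+1))$. A union bound gives
$$\Big|\sum_{s\le t}e_se_s^\top-t\Sigma_e\Big|\le C\sqrt{t\ell_t}\quad\text{for all }t$$
with probability at least $1-\delta/2$. Finally, for $z=[p;y]$,
$$\begin{aligned}z^\top\Big(\bar d^2I+\sum_{s\le t}d_sd_s^\top\Big)z&=z^\top Z_tz+2z^\top M_ty+\sum_{s\le t}(e_s^\top y)^2\\&\ge y^\top\Big(\sum_{s\le t}e_se_s^\top-M_t^\top Z_t^{-1}M_t\Big)y.\end{aligned}$$
Since $\Sigma_e\succ0$, the first inequality in (12) follows for large enough $c_e$. ∎

### A.4 Proof of Theorem 1

By the definition of $\mathsf Y_t$,
$$\mathsf Y_t\mathsf Y_t^\top=H_t^{xx}-aN+x_{t+1}x_{t+1}^\top-x_1x_1^\top.$$
Together with (6) and $|x_{t+1}|\le\bar d$, this proves (13).

Let $S_t:=[-L_t\ I]H_t[-L_t\ I]^\top$ be the Schur complement of $H_t^{xx}$ in $H_t$. Then
$$H_t=[I;L_t]H_t^{xx}[I;L_t]^\top+\operatorname{diag}(0,S_t).\tag{23}$$
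Write $\hat\theta_t=[\hat A_t\ \hat B_t]$ and $\Phi_t=\hat A_t+\hat B_tL_t$. Substituting (23) into (13) gives
$$H_t^{xx}\succeq\Phi_tH_t^{xx}\Phi_t^\top+\hat B_tS_t\hat B_t^\top+\tfrac a2N.\tag{24}$$
Hence $\Phi_t$ is Schur.

On $\Omega_\delta$, (12) and $a(\bar H-D_e)\succeq\bar d^2I$ give $H_t\succeq\tau_tD_e$. Thus $S_t\succeq\tau_t\Sigma_e$. Iterating (24) yields $H_t^{xx}\succeq\tau_tG(\hat\theta_t,L_t)$, and (23) then proves the first claim in (14). Combining that claim with (7) gives $J_w(\hat\theta_t,L_t)\le W_t^2$.

To bound $J_v$, put
$$\mathsf X=[(H_0^{xx})^{1/2}\ x_1\cdots x_t],\qquad \mathsf V=[(L_0-K_c)(H_0^{xx})^{1/2}\ v_1\cdots v_t].$$
By (2),
$$(L_t-K_c)H_t^{xx}=\mathsf V\mathsf X^\top+\sum_{s\le t}e_sx_s^\top.$$
The matrix $\mathsf X^\top(H_t^{xx})^{-1/2}$ has orthonormal columns, and $H_0^{xx}\succeq\bar d^2I$. Using (12), we obtain
$$\sqrt{\tau_tJ_v(\hat\theta_t,L_t)}\le|(L_t-K_c)(H_t^{xx})^{1/2}|\le|\mathsf V|+\sqrt{c_e\ell_t}.$$
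Since $|\mathsf V|^2=a\bar V^2+\|v\|_t^2$, this proves (14). ∎

### A.5 Proof of Corollary 1

Run an auxiliary RLS recursion on the same data, with $\hat\theta_0=0$, $\bar H=(1+\|\Sigma_e\|)I$ and $a=2\bar d^2$. Theorem 1 applies to it.

Choose $\varepsilon>0$ such that $(W+\varepsilon,V+\varepsilon)$ is subcritical. By (3), there is a deterministic $t_0$ such that
$$W_t\le W+\varepsilon,\qquad V_t\le V+\varepsilon,\qquad \tau_t\ge t/2\qquad(t\ge t_0).$$
Lemma 1 and (14) give $H_t\succeq c_0tI$ for $t\ge t_0$. Subtracting $H_0$, and enlarging $C_0$ to cover $t<t_0$, proves (15).

We have $\limsup W_t=\operatorname{rms}(w)$, $\limsup V_t=\operatorname{rms}(v)$ and $\tau_t/t\to1$. For the auxiliary recursion, the claims about limit points therefore follow from (14) and Lemma 1. By (15) and boundedness of the data, changing the initialization changes $(\hat\theta_t,L_t,H_t/t)$ by $O(1/t)$. ∎

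### A.6 Proof of Lemma 3

By compactness, there is $r_0>0$ such that
$$\{(\vartheta,K):\vartheta\in\mathcal T,\ |K-K^*(\vartheta)|\le r_0\}$$
is a compact set of loops. On this set, (4) gives $|P(\vartheta,K)-P^*(\vartheta)|\le C|K-K^*(\vartheta)|^2$.

Let $\kappa_t:=|\hat K_t-K^*(\hat\theta_{t-1})|$. The map $P^*$ is Lipschitz on $\mathcal T$, and $\mathcal K$ is Lipschitz on bounded sets with $P\succeq0$. Hence there is $C_2\ge1$ such that, whenever $\kappa_t\le r_0$, step $t$ is well defined and
$$|\hat P_t-P^*(\hat\theta_t)|+\kappa_{t+1}\le C_2\Big(\kappa_t^2+\frac1{a+t}\Big).$$

Take $a\ge\max\{8C_2^2,2C_2/r_0\}$. If $\kappa_t\le2C_2/(a+t-1)$, then $\kappa_t\le r_0$ and $\kappa_t^2\le1/(a+t)$. The right-hand side above is then at most $2C_2/(a+t)$. Since $\kappa_1=0$, induction proves the lemma. ∎

### A.7 Proof of Theorem 2

Choose $\varepsilon>0$ such that $(W+\varepsilon,V+\varepsilon)$ is subcritical. Choose $M\ge1$ such that $\max\{\bar W^2,\bar V^2\}/(1+M)\le\varepsilon^2/2$. As $a\to\infty$,
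$$\sup_{t\ge0}\frac{\psi_t+E}{a+t}\to0.\tag{25}$$
For large $a$, Theorem 1 therefore applies with $\tau_t>0$ for all $t$. By (3) and (25), it gives
$$\hat\theta_t\in\mathcal M(W+\varepsilon,V+\varepsilon)\qquad(t\ge Ma).$$

For $t\le Ma$, inequality (13) places $(\hat\theta_t,H_t/(a+t))$ in the set of pairs $(\vartheta,\Sigma)$ satisfying
$$\frac{\bar H}{1+M}\preceq\Sigma\preceq\bar H+\bar d^2I,\qquad \Sigma^{xx}-\vartheta\Sigma\vartheta^\top\succeq\frac N{2(1+M)}.$$
This set is compact. As in (24), each of its models is stabilized by $\Sigma^{ux}(\Sigma^{xx})^{-1}$. Thus all estimates lie in a compact set $\mathcal T$ of stabilizable models that does not depend on $a$.

For large $a$, (15) gives $H_t\succeq c(a+t)I$. By (5),
$$|\hat\theta_t-\hat\theta_{t-1}|\le\frac{(1+\max_{\vartheta\in\mathcal T}|\vartheta|)\,\bar d^2}{c(a+t)}.\tag{26}$$
Lemma 3 now proves item 1. Item 2 follows from (14) and (16). Item 3 follows from Corollary 1 and (16). ∎

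### A.8 Proof of Theorem 3

Under (8), the data satisfy $x_{t+1}=\vartheta d_t$ and $u_t=Kx_t+e_t$. They are bounded, and the ergodic theorem gives $H_t/t\to\Sigma(\vartheta,K)$ almost surely. Hence $\operatorname{rms}(w)^2=J_w$ and $\operatorname{rms}(v)^2=J_v$.

*Item 1.* If $\vartheta$ is controllable, then $\Sigma(\vartheta,K)\succ0$. Therefore
$$\hat\theta_t-\vartheta=(\hat\theta_0-\vartheta)H_0H_t^{-1}\to0.$$
For $\hat P_t$ and $\hat K_t$, apply Theorem 2 to the system $\vartheta$, with reference gain $K$ and $W=V=E=0$. Below the margin, $\mathcal M(W,V)$ is compact and consists of controllable models. Each gain is thus attained by some such $\vartheta$.

*Item 2.* The budget is not subcritical, so $\mathcal P(W,V)$ contains a loop with singular $\Sigma(\vartheta,K)$.

*Item 3.* Start with a loop that has an uncontrollable model, $J_w<W^2$ and $J_v\le V^2$. Parameterize loops by $(\Phi,\tilde B,K)$, with $\tilde A=\Phi-\tilde BK$. In these coordinates $G$ does not depend on $K$. We modify the loop three times.

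First replace $K$ by $K_c+s(K-K_c)$. If $J_v>0$, take $s<1$ close to one, so that both budget inequalities are strict. If $J_v=0$, take $s=0$. By (9), this leaves $J_w$ unchanged and gives $K=K_c$.

Next let $T$ be the orthogonal projector onto the range of $G$. Replace $\Phi$ by $\Phi T+\mu(I-T)$, where $\mu\in(0,1)$. This matrix is Schur, and $G$, $J_w$ and $J_v$ do not change. For a unit vector $\xi\in\ker G$, we now have $\xi^\top\tilde A=\mu\xi^\top$ and $\xi^\top\tilde B=0$. Every trajectory starting from $\xi$ has component $\mu^j$ along $\xi$ after $j$ steps. Hence
$$\xi^\top P^*(\vartheta)\xi\ge\frac{\lambda_{\min}(Q)}{1-\mu^2},$$
which exceeds $b$ for $\mu$ close to one.

Finally, keep $K$ fixed and perturb $\vartheta$ slightly to a controllable model. The strict inequalities persist, and so does $J_v=0$ when $K=K_c$. This gives the required loop.

On a well-posed run, (4) gives $\hat P_t\succeq P^*(\hat\theta_{t-1})$. The right-hand side converges to $P^*(\vartheta)$ by item 1. ∎

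### A.9 Proofs of Theorem 4 and Corollary 2

*Step 1: constants.* In case (i), put $(W_\circ,V_\circ)=(W,V)$. In case (ii), fix any subcritical budget with $W_\circ,V_\circ>0$. Choose $\eta,\varepsilon>0$ such that
$$\eta\,(h_0+\varepsilon+h_wW_\circ+h_vV_\circ)<V_\circ.\tag{27}$$
Let $c_0$ be the constant of Corollary 1 for the budget $(W_\circ,V_\circ)$.

In case (i), condition (19) allows us to take $\eta>\gamma_K(W,V)$. By Lemma 1, there is $\varepsilon'>0$ such that $(W+\varepsilon',V+\varepsilon')$ is subcritical and $\gamma_K(W+\varepsilon',V+\varepsilon')<\eta$. Put $\mathcal T=\mathcal M(W+\varepsilon',V+\varepsilon')$.

In case (ii), let $\mathcal T$ be a closed ball of radius $r_1$ about $\theta$. Choose $r_1$ so small that all models in $\mathcal T$ are stabilizable and satisfy $|K^*(\vartheta)-K^*|\le\eta/2$. Define
$$r:=\min\{W_\circ,\ r_1/2,\ r_1\sqrt{c_0}\}.$$

In both cases $\mathcal T$ is compact, and $\max_{\vartheta\in\mathcal T}|K^*(\vartheta)-K^*|<\eta$.

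*Step 2: an auxiliary run.* Consider a second run with the same signals $e$ and $w$. It applies its own gain $\hat K_t$ when $|\hat K_t-K^*|\le\eta$, and applies $K^*$ otherwise. The two runs agree until the first such replacement. We show that, with probability at least $1-\delta$, no replacement occurs.

By (27), $\eta h_v<1$. The bounded real lemma [19] then provides $X\succ0$ and $\lambda\in(0,1)$ such that
$$(A_c+BF)^\top X(A_c+BF)\preceq\lambda^2X\quad\text{whenever }\|F\|\le\eta.$$
The auxiliary run therefore satisfies (20). It also satisfies Assumptions 1 and 2, with $\bar d$ independent of $a$.

Let $x^0_{t+1}=A_cx^0_t+Be_t$ with $x^0_1=x_1$. Almost surely, $\|x^0\|_t/\sqrt t\to h_0$. Hence there is $E'$, independent of $a$, such that with probability at least $1-\delta/2$,
$$\|x^0\|_t\le(h_0+\varepsilon)\sqrt t+E'\quad\text{for all }t.$$
We work on the intersection of this event with the event $\Omega_{\delta/2}$ of the auxiliary run. By superposition,
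$$\|x\|_t\le\|x^0\|_t+h_w\|w\|_t+h_v\|v\|_t,\qquad \|v\|_t\le\eta\|x\|_t.$$
The strict inequality (27) gives a constant $E_1\ge E$, independent of $a$, such that
$$\|v\|_t^2\le V_\circ^2t+E_1,\qquad \|x\|_t^2\le(V_\circ/\eta)^2t+E_1.\tag{28}$$
Thus Corollary 1 applies with the budget $(W_\circ,V_\circ,E_1)$.

*Step 3: no replacement occurs.* We claim that $\hat\theta_t\in\mathcal T$ for all $t\ge0$ when $a$ is large.

In case (i), we have $\bar W\le W$ and $\bar V\le V$. Using (28), and (25) with $E_1$ in place of $E$, we get $W_t\le W+\varepsilon'$ and $V_t\le V+\varepsilon'$ for all $t\ge0$. Theorem 1 proves the claim.

In case (ii), (7) and (15) give, for large $a$,
$$(a+c_0t-C_0)|\Delta_t|^2\le ar^2+r^2t+E\le r_1^2(a+c_0t-C_0).$$
The claim follows again.

As in (26), the increments of $\hat\theta_t$ are at most $C_1/(a+t)$. Lemma 3 gives well-posedness and (16). For large $a$, it follows that $|\hat K_t-K^*|\le\eta$ for all $t$. The auxiliary run is therefore the actual run.

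*Step 4: limit points.* In this step, $C$ has only the dependence allowed for $C_*$. The terms $O(1)$ and $o(t)$ may depend on all the data of the problem.

For large $a$, (15) gives $H_s\succeq c_0(s+1)I$ for all $s\ge0$. Define the residual level
$$\rho_t:=|\mathsf Y_t-\hat\theta_t\mathsf D_t|/\sqrt t,$$
which is bounded by (7). For $s\le t$, the matrix $(\hat\theta_s-\hat\theta_t)\mathsf D_s$ is the row-wise projection of $\mathsf Y_s-\hat\theta_t\mathsf D_s$ onto the row space of $\mathsf D_s$. The latter matrix consists of columns of $\mathsf Y_t-\hat\theta_t\mathsf D_t$. Therefore
$$|\hat\theta_s-\hat\theta_t|\le\rho_t\sqrt{\frac t{c_0(s+1)}}.\tag{29}$$

Since $u_s=\hat K_sx_s+e_s$,
$$(L_t-K^*(\hat\theta_t))H_t^{xx}=\sum_{s\le t}(\hat K_s-K^*(\hat\theta_t))x_sx_s^\top+\sum_{s\le t}e_sx_s^\top+O(1).$$
The second sum is $o(t)$ by (12). By (16), replacing $\hat K_s$ with $K^*(\hat\theta_{s-1})$ changes the first sum by $O(\log t)$. By (29) and Lipschitz continuity of $K^*$ on $\mathcal T$, the resulting sum has norm at most
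$$C\rho_t\sqrt t\sum_{s\le t}\frac{|x_s|^2}{\sqrt s}\le C\rho_tt+o(t).$$
The last inequality uses (28) and summation by parts. Consequently,
$$|L_t-K^*(\hat\theta_t)|\le C\rho_t+o(1).$$

Let $\vartheta$ be a limit point of $\hat\theta_t$. Choose a subsequence along which $(\hat\theta_t,L_t,H_t/t,\rho_t)$ converges to $(\vartheta,K,\Sigma,\rho)$. Corollary 1 gives $(\vartheta,K)\in\mathcal P(W_\circ,V_\circ)$, so $\vartheta$ is controllable. Together with (7) and the preceding estimate, it also gives
$$J_w(\vartheta,K)+\rho^2\le\omega^2,\qquad c_0|\vartheta-\theta|^2\le\omega^2,\qquad |K-K^*(\vartheta)|\le C\rho.$$
The map $\Sigma(\cdot,\cdot)$ is Lipschitz on the compact set of loops
$$\mathcal P(W_\circ,V_\circ)\cup\{(\vartheta',K^*(\vartheta')):\vartheta'\in\mathcal M(W_\circ,V_\circ)\}.$$
Hence
$$J_{\rm on}(\vartheta)\le J_w(\vartheta,K)+C\rho\,\omega^2\le\omega^2-\rho^2+C\rho\,\omega^2\le\omega^2+\tfrac14C^2\omega^4.$$
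This proves (21).

*Step 5: the converse.* With $w_t=(\vartheta-\theta)d_t$, the trajectory is that of the noise-free system $\vartheta$. Thus $K_t\to K^*(\vartheta)$. This limit stabilizes $\vartheta$ and the dither is bounded, so the data are bounded. Their difference from the data generated by the constant gain $K^*(\vartheta)$ tends to zero. The ergodic theorem gives $\operatorname{rms}(w)^2=J_{\rm on}(\vartheta)$. ∎

*Proof of Corollary 2.* As $\Delta\to0$, smoothness gives
$$J_{\rm on}(\theta+\Delta)=\operatorname{tr}(\Delta\Sigma^*\Delta^\top)\big(1+O(|\Delta|)\big),\qquad P^*(\theta+\Delta)=P^*+P'[\Delta]+O(|\Delta|^2).$$
The equation for $P'$ comes from differentiating the policy evaluation equation at the optimum. The derivative of the gain drops out because $RK^*+B^\top P^*A_c=0$. The upper bounds now follow from (21) and (16).

For sharpness, take a maximizing direction $\Delta$ with $\operatorname{tr}(\Delta\Sigma^*\Delta^\top)=1$, and put $\vartheta=\theta+s\Delta$ for small $s>0$. Initialize with $\hat\theta_0=\vartheta$ and use the noise $w_t=s\Delta d_t$. Then $\hat\theta_t=\vartheta$ and $\hat P_t=P^*(\vartheta)$ for all $t$. We have $\|w\|_\infty=O(s)$, so condition (ii) holds for small $s$. Since $\omega=s+O(s^2)$, letting $s\downarrow0$ proves the claim. ∎
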